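# Optimality Conditions for Lower Semi-continuous Functions without Fréchet Stationarity

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semi-continuous function on a Banach space with a Lipschitz $\beta$-smooth bump function. Chou, Li, Ng, and Shi proved that Fréchet stationarity and positivity of Chaney's derivative imply strict minimality along each direction. We give necessary and sufficient conditions of this kind, both for minimality along a direction and, by testing non-directional sequences, for minimality on a full neighbourhood. Stationarity is needed only uniformly near a bounded convex symmetric set $S$, provided that the test runs over subgradients tending to zero uniformly on $S$. Dini stationarity suffices exactly when $S$ is relatively compact. The test sequences can also be chosen to satisfy an asymptotic Euler identity, which gives the exact growth constant of every order $p>1$.

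## 1. INTRODUCTION

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $f:X\to(-\infty,+\infty]$ is l.s.c. (lower semi-continuous) and finite at $\bar x$. Its Dini derivative is
$$D_-f(\bar x;v)=\liminf_{t\downarrow0,\ v'\to v}\frac{f(\bar x+tv')-f(\bar x)}{t}.$$
A local minimum point satisfies the Dini stationarity condition
$$D_-f(\bar x;v)\ge0\quad\text{for all }v\in X\ (\text{including }v=0),\tag{1}$$
and also the Fréchet stationarity condition
$$\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{\|x-\bar x\|}\ge0.\tag{2}$$
The two agree in finite dimensions. In infinite dimensions (2) is stronger.

Chaney [4, 5] obtained second-order conditions by examining $f$ only on sequences that approach $\bar x$ in a given direction and carry subgradients tending to zero in norm. Huang and Ng [15] sharpened his results for Lipschitz functions. Chou, Li, Ng, and Shi [7] treated l.s.c. functions on spaces with a Lipschitz $\beta$-smooth bump function. In $\mathbb R^n$, their sufficient condition starts from (1) and yields a strict local minimum. In infinite dimensions, it starts from (2) and yields only strict minimality along each direction.

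Penot [19] extended Chaney's conditions to subdifferentials with a weak sum rule. The relation between Chaney's derivative and the lower second epi-derivative is studied in [16, 20]. The two coincide under a finiteness assumption, which cannot simply be omitted [21].

A different group of tests uses the pairing $z^*(z-\bar x)$, where $z^*$ is a subgradient at $z$, instead of values of $f$. The test of Jules and Lassonde [17] involves all subgradients near $\bar x$. The graphical derivative conditions of [6, 12] involve only small subgradients, in $\mathbb R^n$, at a point where $0$ is a proximal subgradient.

We improve Theorems 2.1 and 2.2 of [7] in three respects.

1. Condition (2) is replaced by stationarity relative to a bounded set $S$, and subgradients are measured on $S$. For $S=B$ we recover [7]. For compact $S$, condition (1) is enough, and we show that this is optimal.
2. The resulting conditions characterize minimality, strict minimality, and growth of any order $p>1$, either along a direction or on a neighbourhood.
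3. The necessary condition produces one sequence on which both the difference quotient and the normalized pairing converge to the lower epi-derivative, whether it is finite or infinite. Consequently, in the sufficient condition only the larger of these two quantities has to stay positive.

## 2. OPTIMALITY CONDITIONS AND CRITICAL SEQUENCES

Let $\beta$ be a family of bounded sets covering $X$. As in [7], $x^*\in\partial_\beta f(x)$ means that $f(x)$ is finite and
$$\liminf_{t\downarrow0}\ \inf_{v\in T}\Big(\frac{f(x+tv)-f(x)}t-x^*(v)\Big)\ge0\quad\text{for all }T\in\beta.$$
A function $g$ is $\beta$-smooth if $g$ and $-g$ have $\beta$-subgradients everywhere. Taking all bounded sets gives the Fréchet subdifferential $\partial_F$. Clarke's subdifferential [8] is denoted by $\partial_C$.

We work in any one of the following settings. The first is that of [7].

- **(A)** $X$ has a Lipschitz $\beta$-smooth bump function (a non-zero function with bounded support), and $\partial=\partial_\beta$.
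- **(B)** $X$ is an Asplund space, and $\partial=\partial_F$.
- **(C)** $X$ is arbitrary, and $\partial=\partial_C$.

From now on, $u$ is either a unit vector or $0$. The value $0$ means that no direction is prescribed. Define the open sets
$$V_\delta(0)=\{x:0<\|x-\bar x\|<\delta\},\qquad V_\delta(u)=\Big\{x\in V_\delta(0):\Big\|\frac{x-\bar x}{\|x-\bar x\|}-u\Big\|<\delta\Big\}\quad(\|u\|=1).$$
We write $x_k\to_u\bar x$ if $x_k$ eventually lies in each $V_\delta(u)$. We call $\bar x$ a *minimum point along $u$* if $f\ge f(\bar x)$ on some $V_\delta(u)$, and a *strict* one if $f>f(\bar x)$ there. For $u=0$ these are the ordinary local notions.

For $p\ge1$ put
$$\Delta_p(z)=\frac{f(z)-f(\bar x)}{\|z-\bar x\|^p},\qquad \Pi_p(z,z^*)=\frac{z^*(z-\bar x)}{p\|z-\bar x\|^p},\qquad d_p(u)=\sup_{\delta>0}\ \inf_{V_\delta(u)}\Delta_p.$$
Thus $d_p(u)$ is the growth constant of order $p$ along $u$. For a unit vector $u$, we have $d_1(u)=D_-f(\bar x;u)$, and $d_2(u)$ is the lower second epi-derivative at $\bar x$ for the functional $0$, up to the customary factor $2$.

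Let $S\subset X$ be non-empty, bounded, convex, and symmetric, and put $|x^*|_S=\sup_{v\in S}|x^*(v)|$. An *$S$-critical sequence along $u$* is a sequence $(z_k,z_k^*)$ such that
$$z_k\to_u\bar x,\qquad f(z_k)\to f(\bar x),\qquad z_k^*\in\partial f(z_k),\qquad |z_k^*|_S\to0.$$
Define
$$f_S^{[p]}(\bar x;u)=\inf\ \liminf_{k\to\infty}\ \max\{\Delta_p(z_k),\Pi_p(z_k,z_k^*)\},\tag{3}$$
where the infimum is over all such sequences and $\inf\emptyset=+\infty$.

For comparison, let $\|u\|=1$ in setting (A). In [7], $0\in\partial_{\beta u}f(\bar x)$ means that there are $z_k\to_u\bar x$ and $z_k^*\in\partial_\beta f(z_k)$ with $\|z_k^*\|\to0$. Chaney's derivative $f''_\beta(\bar x;0,u)$ is the infimum of $\liminf\Delta_2(z_k)$ over these sequences. Hence
$$d_2(u)\le f''_\beta(\bar x;0,u)\le f_B^{[2]}(\bar x;u).\tag{4}$$

We call $\bar x$ *$S$-stationary along $u$* if there is $\sigma>0$ such that, for every $\varepsilon>0$, some $\eta>0$ satisfies
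$$f(\bar x+tv)\ge f(\bar x)-\varepsilon t\qquad(0<t<\eta,\ \ v\in u+\sigma S+\eta B).\tag{5}$$
This holds in each of the following cases.

- Condition (2) holds. Here $S$ and $u$ are arbitrary.
- $d_p(u)>-\infty$ for some $p>1$. Here $S$ is arbitrary. In particular, $S$-stationarity is necessary for minimality along $u$.
- $S$ is relatively compact and $D_-f(\bar x;\cdot)\ge0$ near $u$, as is the case under (1).

To see the last assertion, take $\sigma$ small. If (5) failed, compactness would give $v\in u+\sigma\overline S$ with $D_-f(\bar x;v)\le-\varepsilon$.

We can now state our results.

**Theorem 2.1** (Necessary Condition Theorem). *Assume (A), (B), or (C). Let $\bar x$ be $S$-stationary along $u$, let $d_1(u)\le0$, and let $p>1$. Put $c=d_p(u)\in[-\infty,+\infty]$. Then there is an $S$-critical sequence along $u$ such that*
$$\lim_{k\to\infty}\frac{f(z_k)-f(\bar x)}{\|z_k-\bar x\|^p}=\lim_{k\to\infty}\frac{z_k^*(z_k-\bar x)}{p\|z_k-\bar x\|^p}=c.\tag{6}$$
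*With $s_k=\|z_k-\bar x\|$, one can require in addition:*

*(i) $\|z_k^*\|\to0$, if $c>-\infty$;*

*(ii) $\|z_k^*\|/s_k^{p-1}\to p|c|$, if $c$ is finite and $u=0$;*

*(iii) $\|z_k^*\|=o(\omega(s_k)s_k^{p-1})$, if $c$ is finite and $\|u\|=1$, where $\omega$ is any prescribed positive function with $\omega(t)\to\infty$ as $t\downarrow0$.*

*In particular, if $\bar x$ is a minimum point along $u$ and $d_1(u)=0$, then (6) holds with $c\ge0$ and $\|z_k^*\|\to0$.*

Relation (6) is an asymptotic form of Euler's identity for $p$-homogeneous functions.

**Theorem 2.2** (Sufficient Condition Theorem). *Assume (A), (B), or (C), and let $\bar x$ be $S$-stationary along $u$.*

*(a) For every $p>1$, $f_S^{[p]}(\bar x;u)=d_p(u)$. Thus $f_S^{[p]}(\bar x;u)>0$ if and only if there are $\gamma,\delta>0$ with $f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^p$ on $V_\delta(u)$.*

*(b) $\bar x$ is a minimum point along $u$ if and only if no $S$-critical sequence along $u$ satisfies both $f(z_k)<f(\bar x)$ and $z_k^*(z_k-\bar x)<0$ for all $k$.*

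*(c) $\bar x$ is a strict minimum point along $u$ if and only if no $S$-critical sequence along $u$ satisfies both $f(z_k)\le f(\bar x)$ and $z_k^*(z_k-\bar x)\le0$ for all $k$.*

The next corollary contains the two main theorems of [7], since strict minimality is automatic along directions with $D_-f(\bar x;u)>0$.

**Corollary 2.1.** *Assume (A). Let $\|u\|=1$ and $D_-f(\bar x;u)=0$, and let $\bar x$ be $B$-stationary along $u$. Then $0\in\partial_{\beta u}f(\bar x)$, and the three numbers in (4) are equal. They are non-negative if $\bar x$ is a minimum point along $u$. They are positive if and only if $f$ grows quadratically along $u$.*

The following two corollaries pass from Dini stationarity to minimality on a full neighbourhood.

**Corollary 2.2.** *Assume (A), (B), or (C), and let $X$ be weakly compactly generated, for instance separable or reflexive. Let $f$ be Lipschitz near $\bar x$ and satisfy (1). Then $f$ grows quadratically on a neighbourhood of $\bar x$ if and only if*
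$$\liminf_{k\to\infty}\max\{\Delta_2(z_k),\Pi_2(z_k,z_k^*)\}>0$$
*whenever $\bar x\ne z_k\to\bar x$, $z_k^*\in\partial f(z_k)$, and $z_k^*\to0$ in the weak-star topology.*

**Corollary 2.3.** *Assume (A), (B), or (C). Suppose that (1) holds and $S$ is compact, or that (2) holds and $S=B$. Let $\mu\ge0$ and $\delta>0$. Suppose that*
$$z^*(z-\bar x)\ge\mu\|z-\bar x\|^2$$
*whenever $z^*\in\partial f(z)$, $\|z-\bar x\|<\delta$, $|f(z)-f(\bar x)|<\delta$, and $|z^*|_S<\delta$. Then $\bar x$ is a local minimum point and $d_2(0)\ge\mu/2$.*

Under (1) alone, the compactness of $S$ cannot be relaxed.

**Theorem 2.3.** *Suppose that $X$ is as in (A) or (B) and $S$ is not relatively compact, or that $X$ is any infinite-dimensional Banach space and $S=B$. Let $\|u\|=1$. There is an l.s.c. function $f$, Lipschitz near $\bar x=0$, such that:*

*(i) $D_-f(0;v)=0$ for all $v\in X$;*

*(ii) $f(tu)<f(0)$ for all small $t>0$;*

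*(iii) there is no $S$-critical sequence along $0$, and hence none along any unit vector.*

Thus, in settings (A) and (B), condition (1) can replace $S$-stationarity in Theorems 2.1 and 2.2 if and only if $S$ is relatively compact.

*Remark 2.1.* Unit directions alone cannot detect a local minimum. On $\ell_2$, put $f(e_k/k)=-k^{-2}$ and $f(x)=\|x\|^2$ elsewhere. At $\bar x=0$, condition (2) holds and $d_2(u)=1$ for every unit vector $u$, but $d_2(0)=-1$.

*Remark 2.2.* The rate in Theorem 2.1(iii) cannot be improved to $O(s_k^{p-1})$. On $\mathbb R^2$, take $\partial=\partial_F$, $u=(1,0)$, and
$$f(s,y)=s^2+y^2-|s|^{3/2}|y|^{1/2}.$$
The origin is a minimum point and $d_2(u)=1$. There is no subgradient at $(s,0)$ for $s\ne0$. At the other points, $|\partial f/\partial y|/|s|\to\infty$ as $y/s\to0$.

## 3. A SUM RULE AND CONICAL PENALTY FUNCTIONS

We need the following known fuzzy sum rule. For spaces with a smooth bump, see Deville and El Haddad [10]. We include the standard argument in that case because our $\beta$ is an arbitrary covering by bounded sets.

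**Proposition 3.1.** *Assume (A), (B), or (C). Let $\varphi$ be Lipschitz near $x$, and let $f+\varphi$ have a finite local minimum at $x$. For every $\eta>0$ there are $z,y$ within $\eta$ of $x$, $z^*\in\partial f(z)$, and $y^*\in\partial_C\varphi(y)$ such that*
$$|f(z)-f(x)|<\eta,\qquad\|z^*+y^*\|<\eta.$$

*Proof.* In setting (B) this is Fabian's sum rule [13], even with $y^*\in\partial_F\varphi(y)$. In setting (C), $0\in\partial_Cf(x)+\partial_C\varphi(x)$ by [8, Section 2.9].

Assume (A). The construction in [7, Proposition 3.1] gives a bounded $\beta$-smooth function $\rho$, with some Lipschitz constant $L$, such that $\rho(0)=0$ and $\rho(v)\ge\min\{\|v\|,1\}^2/4$.

We use the principle of Li and Shi ([18]; see [7, Theorem 3.1]) in the following form. Let $F$ be proper, l.s.c., and bounded below on a Banach space. Let $q\ge0$ be continuous, with $q(0)=0$ and $q(w_k)\to0\Rightarrow w_k\to0$. Let $e>0$ and $\delta_n>0$ for $n\ge0$. If $F(w_0)\le\inf F+e$, then there are points $w_n\to w$ such that
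$$q(w-w_0)\le e/\delta_0,\qquad F(w)\le F(w_0),$$
and $w$ minimizes $F+\sum_n\delta_nq(\cdot-w_n)$.

Choose $r\le1/2$ and $K>0$ so that, on $x+rB$, the function $\varphi$ is $K$-Lipschitz and $x$ minimizes $f+\varphi$. For $\varepsilon>0$ put $M=K^2/\varepsilon^2$ and
$$F(z,y)=f(z)+\varphi(y)+M\rho(z-y)\quad\text{on }(x+rB)^2,$$
with $F=+\infty$ elsewhere. Then
$$F(z,y)\ge F(x,x)-K\|z-y\|+\tfrac M4\|z-y\|^2\ge F(x,x)-\varepsilon^2.$$
Apply the principle at $(x,x)$, with $q(z,y)=\rho(z)+\rho(y)$ and $\delta_n=2^{-n}\varepsilon$. The resulting point $(z,y)$ tends to $(x,x)$ as $\varepsilon\to0$. Since $f(z)+\varphi(y)\le f(x)+\varphi(x)$, lower semi-continuity gives $f(z)\to f(x)$.

The perturbation has the form $g_1(z)+g_2(y)$. Each $g_i$ is a series of translates of $\rho$ with weights $\delta_n$, so it is $\beta$-smooth and $2L\varepsilon$-Lipschitz. For small $\varepsilon$, both $z$ and $y$ are interior to $x+rB$. Minimality in each variable gives
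$$z^*=-M\rho'(z-y)-g_1'(z)\in\partial_\beta f(z),\qquad y^*=M\rho'(z-y)-g_2'(y)\in\partial_C\varphi(y).$$
Finally, $\|z^*+y^*\|\le4L\varepsilon$. ∎

For the rest of the paper we normalize $\bar x=0$ and $f(0)=0$, and fix $p>1$.

**Proposition 3.2.** *Let $D$ be closed and bounded, with $0\notin D$. Let $f$ be bounded below on $D$, let $\varphi$ be Lipschitz on $D$, and let $a\in\mathbb R$. Suppose that*
$$W=\{y\in D:f(y)+\varphi(y)<a\}$$
*is non-empty and contained in $\operatorname{int}D$. For every $\eta>0$ there are $z\in W$, $y\in\operatorname{int}D$, $z^*\in\partial f(z)$, and $y^*\in\partial_C\varphi(y)$ such that*
$$\|z-y\|<\eta,\qquad\|z^*+y^*\|<\eta,\qquad\Big|\frac{z^*(z)}{\|z\|^p}+\frac{y^*(y)}{\|y\|^p}\Big|<\eta.\tag{7}$$

*Proof.* For $\kappa>0$, Ekeland's principle gives $x\in W$ minimizing $f+\varphi+\kappa\|\cdot-x\|$ on $D$. This is a local minimum in $X$. Apply Proposition 3.1 to $\varphi+\kappa\|\cdot-x\|$ with a sufficiently small tolerance, and then use Clarke's sum rule. We obtain $z\in W$, $y\in\operatorname{int}D$, $z^*\in\partial f(z)$, and $y^*\in\partial_C\varphi(y)$ with $\|z-y\|<\kappa$ and $\|z^*+y^*\|<2\kappa$.

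The norm of $y^*$ is at most the Lipschitz constant of $\varphi$, and $v\mapsto v/\|v\|^p$ is bounded and Lipschitz on $D$. Hence (7) holds for small $\kappa$. ∎

We next introduce a penalty that controls the direction of a point and contributes nothing to the pairing. Let $N$ be an equivalent norm and let $\theta>0$. For $y\ne0$ put
$$\chi(y)=\Big(\frac1\theta N\Big(\frac y{\|y\|}-u\Big)-1\Big)^+\quad\text{if }\|u\|=1,\qquad\chi(y)=0\quad\text{if }u=0.\tag{8}$$
This function is constant on rays and Lipschitz on sets bounded away from $0$. Every $w^*\in\partial_C\chi(y)$ satisfies
$$w^*(y)=0,\qquad|w^*(v)|\le\frac1{\theta\|y\|}\Big(N(v)+\frac{N(y)}{\|y\|}\|v\|\Big)\quad(v\in X).\tag{9}$$

Indeed, $\chi(y'\pm sy')=\chi(y')$ for small $s>0$. Therefore $|\chi(y'\pm sy)-\chi(y')|/s=O(\|y'-y\|)$ as $y'\to y$, which proves the equality in (9). The inequality follows by letting $y'\to y$ and $s\downarrow0$ in
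$$\frac{y'+sv}{\|y'+sv\|}-\frac{y'}{\|y'\|}=\frac{sv}{\|y'+sv\|}+\frac{\|y'\|-\|y'+sv\|}{\|y'+sv\|}\,\frac{y'}{\|y'\|}.$$

We also have, for every equivalent norm $N$,
$$n^*(y)=N(y),\qquad|n^*(v)|\le N(v)\qquad(n^*\in\partial_CN(y),\ v\in X).\tag{10}$$
All estimates of $\partial_C\varphi$ below follow from (9), (10), and the sum, product, and chain rules in [8, Section 2.3].

The next theorem is the only step that uses stationarity. Working with a thickened set $S+\kappa B$ is a device familiar from multidirectional mean value inequalities [9].

**Theorem 3.1.** *Let $0$ be $S$-stationary along $u$, and let $M\ge0$. Suppose that $x_k\to_u0$ and $f(x_k)<-M\|x_k\|^p$ for all $k$. For every $\delta>0$ there are $z\in V_\delta(u)$ and $z^*\in\partial f(z)$ such that*
$$|z^*|_S<\delta,\qquad-\delta<f(z)<-M\|z\|^p,\qquad z^*(z)<-pM\|z\|^p.$$

*Proof.* We may assume that $u\in S$. To see this, put $S_1=S+[-u,u]$ and $\sigma_1=\min\{\sigma,1\}/2$. Every element of $u+\sigma_1S_1+\eta B$ is a multiple, by a factor in $[1/2,3/2]$, of an element of $u+\sigma S+2\eta B$. So stationarity passes from $S$ to the larger set $S_1$.

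Put $R=1+\sup_{v\in S}\|v\|$. Choose first $\theta>0$ and then $\varepsilon>0$ such that
$$3\theta<\min\{1,\sigma,\delta/R\},\qquad\varepsilon\Big(4+\frac{2(1+2R)}\theta\Big)<\frac\delta2.\tag{11}$$
Let $\eta_0$ be given by (5) for the tolerance $\min\{\varepsilon/R,\sigma\varepsilon/2\}$. Let $N$ be the Minkowski functional of $S+\min\{1,\eta_0/\sigma\}B$. This is an equivalent norm, and
$$N\le1\text{ on }S,\qquad\|\cdot\|\le RN,\qquad\{N<\sigma\}\subset\sigma S+\eta_0B.$$
Define $\chi$ by (8). There is $r>0$ such that
$$f(y)\ge-\varepsilon N(y)\quad\text{whenever }0<N(y)\le r\text{ and }\chi(y)\le2.\tag{12}$$
For $\|u\|=1$, this follows from (5) with $t=\|y\|$, because $N(y/\|y\|-u)\le3\theta<\sigma$. For $u=0$, use (5) with $t=2N(y)/\sigma$.

Take $x=x_k$ with $k$ so large that $\chi(x)=0$ and $t=N(x)$ satisfies
$$3t\le r,\qquad3t\max\{R,\varepsilon\}<\delta,\qquad p(M+1)R(3Rt)^{p-1}<\delta/2.\tag{13}$$
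Choose $M'\in(M,M+1]$ and $a<0$ with $f(x)+M'\|x\|^p<a$. Put $\tau=|a|/\varepsilon$. By (12), $\tau<t$. Define
$$D=\{y:\tau/2\le N(y)\le3t,\ \chi(y)\le2\},$$
$$\varphi(y)=M'\|y\|^p+\varepsilon N(y)\chi(y)+2\varepsilon(N(y)-t)^+.$$
The set $W$ of Proposition 3.2 contains $x$. If $y\in W$, then (12) gives
$$N(y)\chi(y)+2(N(y)-t)^+<N(y)-\tau.$$
Hence $\tau<N(y)<2t$ and $\chi(y)<1$. Thus $W\subset\operatorname{int}D$.

Let $y\in\operatorname{int}D$ and $y^*\in\partial_C\varphi(y)$. By (9) and (10), the last two terms of $\varphi$ contribute non-negatively to $y^*(y)$. Therefore
$$y^*(y)\ge pM'\|y\|^p.\tag{14}$$
If $\|u\|=1$, then $N(y)/\|y\|\le N(u)+3\theta\le2$. If $u=0$, the term containing $\chi$ is absent. In both cases,
$$|y^*|_S\le p(M+1)R(3Rt)^{p-1}+4\varepsilon+\frac{2\varepsilon(1+2R)}\theta<\delta.\tag{15}$$

Apply Proposition 3.2 with $\eta$ small. By (14), (15), and $M'>M$, we get $z^*(z)<-pM\|z\|^p$ and $|z^*|_S<\delta$. Since $z\in W$, we have $f(z)<-M\|z\|^p$. Finally, (11)–(13) give $z\in V_\delta(u)$ and $f(z)>-\delta$. ∎

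## 4. PROOF OF THE MAIN RESULTS

*Proof of Theorem 2.1.* We distinguish three cases.

*Case 1: $c=-\infty$.* Apply Theorem 3.1 with $M=k$ and $\delta=1/k$, for $k=1,2,\dots$. The resulting sequence is $S$-critical along $u$, and both quotients in (6) are less than $-k$.

In the other two cases we use (8) with $N=\|\cdot\|$. Then (9) gives $\|w^*\|\le2/(\theta\|y\|)$.

*Case 2: $c$ is finite.* We may replace $\omega(t)$ by $\min\{\omega(t),t^{1-p}\}$, so that (iii) implies (i). Choose $x_k\to_u0$ with $\Delta_p(x_k)\to c$. Put
$$t_k=\|x_k\|,\qquad\omega_k=\inf\{\omega(t):0<t\le2t_k\}.$$
Then $\omega_k\to\infty$. We discard finitely many indices when necessary.

For $\|u\|=1$, define $\chi_k$ by (8) with
$$\theta_k=\max\{\|x_k/t_k-u\|,\ 1/\omega_k\}\to0.$$
For $u=0$, put $\chi_k=0$. In both cases $\chi_k(x_k)=0$. Let
$$D_k=\{y:t_k/4\le\|y\|\le2t_k,\ \chi_k(y)\le2\}.$$
Each $V_\delta(u)$ contains $D_k$ for large $k$. By the definition of $c$, there are positive $\varepsilon_k\to0$ such that
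$$f(y)-c\|y\|^p\ge-\varepsilon_kt_k^p\quad(y\in D_k),\qquad f(x_k)-ct_k^p<\varepsilon_kt_k^p.$$
Take $a=\varepsilon_kt_k^p$ and
$$\varphi_k(y)=-c\|y\|^p+2\varepsilon_kt_k^p\Big(\chi_k(y)+2\Big|\frac{\|y\|}{t_k}-1\Big|\Big).$$
The corresponding set $W$ contains $x_k$. On $W$, the expression in parentheses is less than $1$. Hence $\chi_k(y)<1$ and $t_k/2<\|y\|<3t_k/2$ there, so $W\subset\operatorname{int}D_k$.

For $y\in\operatorname{int}D_k$ and $y^*\in\partial_C\varphi_k(y)$, (9) and (10) give
$$\big|y^*(y)+pc\|y\|^p\big|\le4\varepsilon_kt_k^{p-1}\|y\|\le4^p\varepsilon_k\|y\|^p,\tag{16}$$
$$\|y^*\|\le(p|c|+4^p\varepsilon_k)\|y\|^{p-1}+16\varepsilon_k\omega_kt_k^{p-1}.\tag{17}$$
The last term of (17) is absent when $u=0$.

Apply Proposition 3.2 with $\eta=t_k^p$ to obtain $(z_k,z_k^*)$. Since $z_k\in W$, we have $z_k\to_u0$ and
$$\big|f(z_k)-c\|z_k\|^p\big|\le\varepsilon_kt_k^p.$$
Thus $f(z_k)\to0$ and $\Delta_p(z_k)\to c$. By (7) and (16), $\Pi_p(z_k,z_k^*)\to c$.

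If $\|u\|=1$, then (17) gives $\|z_k^*\|=o(\omega_kt_k^{p-1})$, which proves (iii). If $u=0$, it gives $\limsup\|z_k^*\|/s_k^{p-1}\le p|c|$. The matching lower bound follows from (6), which proves (ii). In either case $\|z_k^*\|\to0$.

*Case 3: $c=+\infty$.* Fix an integer $k\ge1$. Choose $\theta,r\in(0,1/k)$ such that $pkr^{p-1}\le1/k$ and
$$f(y)\ge(k+1)\|y\|^p\quad\text{whenever }0<\|y\|\le r\text{ and }\chi(y)\le2.$$
Put $\varepsilon=\theta/k$. Since $d_1(u)\le0$, there is $x\ne0$ such that, with $t=\|x\|$,
$$t<r/2,\qquad\varepsilon t<(r/2)^p,\qquad\chi(x)=0,\qquad f(x)<\varepsilon t.$$
Take $a=\varepsilon t$ and
$$D=\{y:t/4\le\|y\|\le r,\ \chi(y)\le2\},\qquad\varphi(y)=-k\|y\|^p+\varepsilon t\chi(y)+2\varepsilon(t-\|y\|)^+.$$
Then $x\in W$, and every $y\in W$ satisfies
$$\|y\|^p+\varepsilon t\chi(y)+2\varepsilon(t-\|y\|)^+<\varepsilon t.$$
Hence $t/2<\|y\|<r/2$ and $\chi(y)<1$, so $W\subset\operatorname{int}D$.

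For $y\in\operatorname{int}D$ and $y^*\in\partial_C\varphi(y)$, we have
$$y^*(y)\le-pk\|y\|^p,\qquad\|y^*\|\le pkr^{p-1}+8\varepsilon/\theta+2\varepsilon\le11/k.$$
Proposition 3.2 with $\eta=1/k$ gives $z_k\in V_{2/k}(u)$ and $z_k^*\in\partial f(z_k)$ such that
$$\|z_k^*\|\le12/k,\qquad\Delta_p(z_k)\ge k+1,\qquad\Pi_p(z_k,z_k^*)\ge k-1.$$
Moreover $0\le f(z_k)<\varepsilon t+kr^p\le2/k$. Letting $k\to\infty$ completes the proof. ∎

*Proof of Theorem 2.2.* (a) The inequality $f_S^{[p]}(0;u)\ge d_p(u)$ is immediate from (3). If $d_1(u)>0$, then $d_p(u)=+\infty$ and equality holds. Otherwise equality follows from Theorem 2.1.

(b) A minimum point along $u$ admits no sequence of the stated kind. If $0$ is not a minimum point along $u$, Theorem 3.1 with $M=0$ and $\delta=1/k$ produces one.

(c) Necessity is again clear. Suppose that $0$ is not a strict minimum point along $u$. If it is not a minimum point along $u$, use (b). Otherwise $f\ge0$ on some open set $V_\delta(u)$, and this set contains points $z_k\to_u0$ with $f(z_k)=0$. Each $z_k$ is a local minimum point of $f$, so $0\in\partial f(z_k)$. The sequence $(z_k,0)$ has the stated properties. ∎

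*Proof of Corollaries 2.1 and 2.3.* For Corollary 2.1, use Theorem 2.1 and Theorem 2.2(a) with $S=B$ and $p=2$, together with (4).

Under the hypotheses of Corollary 2.3, $0$ is $S$-stationary along $0$. Every $S$-critical sequence eventually satisfies $\Pi_2(z_k,z_k^*)\ge\mu/2\ge0$. Now apply Theorem 2.2(a) and (b). ∎

*Proof of Corollary 2.2.* Quadratic growth clearly implies the stated condition. Conversely, suppose that $c=d_2(0)\le0$. Then $d_1(0)\le0$. Let $f$ be $K$-Lipschitz on an open ball $U$ about $0$. For $z\in U\setminus\{0\}$ and $z^*\in\partial f(z)$, put
$$e(z,z^*)=\|z\|+|\arctan\Delta_2(z)-\arctan c|+|\arctan\Pi_2(z,z^*)-\arctan c|,$$
where $\arctan(-\infty)=-\pi/2$. Let $E$ be the set of pairs $(z^*,e(z,z^*))$ with $e(z,z^*)\le1$. It is a subset of $Q=(KB_{X^*},w^*)\times[0,1]$.

By (1), Theorem 2.1 applies when $S$ is the convex symmetric hull of any finite set. Hence $(0,0)$ lies in the closure of $E$. By the Amir–Lindenstrauss theorem [1], $Q$ is an Eberlein compact, so every point in the closure of a subset of $Q$ is the limit of a sequence from that subset.

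We obtain $z_k\to0$, $z_k\ne0$, and weak-star null subgradients $z_k^*$ for which both quotients tend to $c\le0$. The stated condition therefore fails. ∎

*Proof of Theorem 2.3.* The use of weak-star null sequences to separate notions of differentiability follows Borwein and Fabian [2].

There is a weak-star null sequence $(a_n)$ in $X^*$ with $\inf_n|a_n|_S>0$. For $S=B$ this is the Josefson–Nissenzweig theorem [11, Chapter XII]. In settings (A) and (B), continuous convex functions on $X$ are densely Gâteaux differentiable (see [18] for (A)), so the dual ball is weak-star sequentially compact [14, Section 2.1]. In such a space, every bounded set on which all weak-star null sequences converge uniformly is relatively compact [3]. This gives $(a_n)$.

After rescaling, choose $v_n\in S$ with $a_n(v_n)=1$. Changing the signs of both $a_n$ and $v_n$ where necessary, assume that $a_n(u)\le0$. Put
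$$A=\sup_n\|a_n\|,\qquad C=\sup_n|a_n|_S,\qquad m=\frac1{2C+4}.$$
Pass to a subsequence with $|a_{n+1}(v_n)|\le m$.

Let $b=\lambda a_n+(1-\lambda)a_{n+1}$, where $0\le\lambda\le1$. If $\lambda\ge2m$, then $b(v_n)\ge m$. Otherwise $b(v_{n+1})\ge1-\lambda(1+C)\ge2m$. Hence the piecewise affine path $a:[1,\infty)\to X^*$ with $a(n)=a_n$ satisfies $|a(s)|_S\ge m$ for all $s$. It is $2A$-Lipschitz and tends to $0$ in the weak-star topology.

Put $h(t)=\log\log(1/t)$ and $r=e^{-e}$. Define
$$f(x)=\langle a(h(\|x\|)),x\rangle-\|x\|^2\qquad(0<\|x\|\le r),$$
with $f(0)=0$ and $f=+\infty$ outside $rB$.

Since $a$ is bounded and weak-star null, $f(tv')/t\to0$ as $t\downarrow0$ and $v'\to v$. This proves (i). Also $f(tu)\le-t^2$ for $0<t\le r$, which proves (ii).

Since $t|h'(t)|=1/\log(1/t)$, every $x^*\in\partial_Cf(x)$ with $0<\|x\|<r$ satisfies
$$\|x^*-a(h(\|x\|))\|\le\frac{2A}{\log(1/\|x\|)}+2\|x\|.$$
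The right side tends to $0$ as $x\to0$. As $f$ is continuous at $0$, it follows that $f$ is Lipschitz near $0$. It also follows that $|x^*|_S\ge m/2$ for all small $x\ne0$. Since $\partial f\subset\partial_Cf$ there, (iii) holds. ∎

*Remark 4.1.* The failure in Theorem 2.3 does not depend on the convention $\inf\emptyset=+\infty$. Take $S=B$ in setting (A), and let
$$G=\{x:0<\|x\|<r,\ f(x)>\|x\|^2\}.$$
Choose a maximal set $\Lambda\subset G$ whose distinct points satisfy $\|x-y\|\ge\min\{\|x\|,\|y\|\}^2$. It has no accumulation point other than $0$. Put $\tilde f=\|\cdot\|^2$ on $\Lambda$ and $\tilde f=f$ elsewhere. Then $\tilde f$ is l.s.c. and retains (i) and (ii), and each point of $\Lambda$ is a local minimum point of $\tilde f$.

Fix a unit vector $w$ and $\theta\in(0,1/2)$. Choose $v_t\in B$ with $\langle a(h(t)),v_t\rangle\ge m/2$, and put $x=t(w+\theta v_t)$. Since $h(\|x\|)-h(t)\to0$, we have $f(x)/t\ge\theta m/2-o(1)$. For small $t$, therefore, $x$ lies in $G$, and hence within $\|x\|^2$ of $\Lambda$. It follows that $\Lambda$ contains a sequence tending to $0$ along $w$.

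At small non-zero points outside $\Lambda$, the subgradients of $\tilde f$ have norm at least $m/2$. Thus
$$0\in\partial_{\beta w}\tilde f(0),\qquad\tilde f''_\beta(0;0,w)=1\qquad\text{for every unit vector }w,$$
although $0$ is not a minimum point along $u$. So, in every infinite-dimensional space covered by [7, Theorem 2.2], that theorem becomes false if (2) is replaced by (1) while norm convergence of the subgradients is kept.
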